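# A Square-Root Law for Risk Allocation among Round Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chance-constrained planners commonly divide their risk budget among all $M$ obstacles, and enforce each share through the signed distance function. In this work, we determine the collision probability that these constraints allow when the obstacles are balls, or convex bodies of comparable roundness. For every elliptical distribution and every nonsingular covariance, we prove that a risk $\delta$ per obstacle gives a total risk of at most $C\sqrt{mM}\,\delta$. Here, $m$ is the largest number of obstacles sharing a point, and $C$ depends only on the dimension and the roundness. We extend the bound to arbitrary allocations and show that it is tight for Gaussian noise, up to a constant factor. For balls and isotropic noise in two or three dimensions, the best constant valid for all $m$ and $M$ is $C=2$. The law relies on linearizing the signed distance at the mean, and fails for other linearization points.

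## I. INTRODUCTION

A robot with uncertain position must keep a margin from each obstacle, and in clutter the size of this margin decides whether a trajectory exists. Lew, Bonalli and Pavone [1] obtain such margins by linearizing the signed distance $d_i$ to each convex obstacle at the mean $\mu$ of the state. With $\Sigma$ the covariance and $\mathbf n_i=\nabla d_i(\mu)$, their constraints [1, Eq. (26)] read

$$d_i(\mu)-\kappa_i\sqrt{\mathbf n_i^T\Sigma\,\mathbf n_i}\ \ge\ 0,\qquad i=1,\dots,M. \tag{1}$$

To be safe with probability $p$, they use Boole's inequality and choose $\kappa_i$ so that each obstacle receives the risk $(1-p)/M$. They also observe that past a critical number of obstacles, an ellipsoidal confidence set gives a smaller margin [1, Remark 2]. This raises the question of whether the factor $M$ is needed.

Previous work reduces conservatism in two main ways. The first redistributes the budget among the constraints, while keeping the sum of the risks below $1-p$ [2]–[5]. The second evaluates each obstacle more accurately, using collision certificates [6], integration of the density [7], or the curvature correction of structural reliability [8]. Neither gives a sublinear worst-case bound for (1). There is also a reason to expect none: collisions with disjoint obstacles are mutually exclusive, so Boole's inequality is exact for them [9].

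However, (1) also replaces each obstacle by a half-space. A ball is well approximated by a half-space only if it is large, and there is room for few large balls near the robot. We show that this trade-off reduces $M$ to $\sqrt M$. To the best of our knowledge, this is the first such bound for (1).

Our contributions are the following:

1) We bound the collision probability under (1) for round obstacles, any allocation and any elliptical distribution, uniformly in $\Sigma\succ0$. A Gaussian construction matches the bound up to a constant factor.

2) We show that the factor $M$ is necessary for disjoint polytopes, and also for disjoint balls if other linearization points are allowed.

3) For balls and isotropic noise, we give explicit bounds whose constants are optimal when overlaps are allowed. In particular, $(1-p)/(2\sqrt M)$ is a valid allocation for disjoint balls in two or three dimensions.

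Section II states the problem and Section III collects known tools. Section IV determines the worst-case collision probability. Section V treats isotropic noise, and Section VI evaluates the resulting margins. The longer proofs are in the Appendix.

*Notations:* $B(y,r)$ is the closed ball of center $y$ and radius $r$. The unit sphere $\mathbb S\subset\mathbb R^n$ carries the uniform probability measure $\nu$, and $v(t)=\nu\{z: z_1\ge t\}$. We set $q=(n-1)/2$. The standard normal tail is $\bar\Phi$, and $\chi_n^2(p)$ is the $p$-th quantile of the $\chi^2$ distribution with $n$ degrees of freedom. The constants $C,c>0$ depend only on $n$ and may change from line to line.

## II. PROBLEM DEFINITION

Since (1) is imposed at each time step separately, we fix one step. Let $n\ge2$ be the dimension of the workspace. We model the position as

$$x=\mu+\Sigma^{1/2}z,\qquad \Sigma\succ0, \tag{2}$$

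where the law of $z$ is invariant under orthogonal transformations. The Gaussian model of [1] is the case $z\sim\mathcal N(0,I)$.

Let $\mathcal O_1,\dots,\mathcal O_M$ be compact convex obstacles, and let $\mathcal X_{\rm obs}$ be their union. We order them so that $0<\kappa_1\le\dots\le\kappa_M$. The risk allocated to $\mathcal O_i$ is $\delta_i=\Pr(z_1\ge\kappa_i)$.

Under (1), $\mu\notin\mathcal O_i$, and the point of $\mathcal O_i$ nearest to $\mu$ is $\mu+d_iu_i$, where $d_i=d_i(\mu)$ and $u_i=-\mathbf n_i$. By convexity, $u_i^T(x-\mu)\ge d_i$ on $\mathcal O_i$. Hence

$$\Pr(x\in\mathcal O_i)\le\delta_i,\qquad x\in\mathcal O_i\implies\|z\|\ge\kappa_i. \tag{3}$$

These facts give the two bounds used in [1], namely $\sum_i\delta_i$ and $\Pr(\|z\|\ge\kappa_1)$.

**Definition II.1. (Round Obstacle)** Let $\Lambda\ge1$. A compact convex set $\mathcal O$ is *$\Lambda$-round with scale $R>0$* if it contains a ball of radius $R/\Lambda$, and $\mathcal O\subset B(y+Ru,R)$ for every $y\in\partial\mathcal O$ and every inward unit normal $u$ at $y$.

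Balls are $1$-round. An ellipsoid whose longest and shortest axes have ratio $k$ is $k^2$-round. The scales of different obstacles may be unrelated.

**Definition II.2. (Ply [10])** A family of sets has *ply at most $m$* if no point belongs to more than $m$ of them.

Disjoint obstacles have $m=1$. Larger values arise when obstacles are inflated by the radius of the robot.

**Problem 1. Worst-Case Collision Probability.** Given $\kappa_1,\dots,\kappa_M$, how large can $\Pr(x\in\mathcal X_{\rm obs})$ be, over all $\Sigma\succ0$ and all families of $\Lambda$-round obstacles of ply at most $m$ that satisfy (1)?

## III. PRELIMINARIES

For $t\in[0,1]$, the measure of a spherical cap is

$$v(t)=V_n\int_0^{\sqrt{1-t^2}}\frac{y^{n-2}}{\sqrt{1-y^2}}\,dy, \tag{4}$$

where $V_n>0$ is a normalizing constant. Thus $-v'(t)=V_n(1-t^2)^{q-1}$ on $(0,1)$, and $v(1-\varepsilon)\ge c\,\varepsilon^q$ for $\varepsilon\in(0,1)$. For $t\ge1$, $v(t)=0$.

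Suppose that on a Borel set $Y\subset\mathbb S$ we have $|z_k|\ge1/(2n)$, and that each other coordinate $z_j$ stays in an interval of length $\ell_j$. Projecting along the $k$-th axis gives

$$\nu(Y)\le C\prod_{j\ne k}\ell_j. \tag{5}$$

The next lemma is the standard volume argument for families of bounded ply (cf. [10]).

**Lemma 1.** *In a family of $\Lambda$-round obstacles of ply at most $m$, a set of diameter at most $Kr$ meets at most $m(K+2)^n\Lambda^n$ obstacles of scale at least $r$.*

*Proof.* An obstacle of scale $R$ has diameter at most $2R$. Contract it by the factor $r/R$ about a point where it meets the set. The images have ply at most $m$ and lie in a common ball of radius $(K+2)r$. Each contains a ball of radius $r/\Lambda$. Comparing volumes gives the claim. $\square$

Our examples use Breitung's formula [8], which we state in affine coordinates.

**Lemma 2.** *Let $E=\{x:(x-\mu)^T\Sigma_0^{-1}(x-\mu)\le1\}$. Let $B_1,\dots,B_M$ be balls of radii $R_i$ that touch $E$ externally at distinct points, where $\partial E$ has principal radii of curvature $\varrho_{i1},\dots,\varrho_{i,n-1}$. If $x\sim\mathcal N(\mu,\kappa^{-2}\Sigma_0)$, then*

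$$\lim_{\kappa\to\infty}\frac{\Pr(x\in\bigcup_iB_i)}{\bar\Phi(\kappa)}=\sum_{i=1}^M\prod_{j=1}^{n-1}\Big(1+\frac{\varrho_{ij}}{R_i}\Big)^{-1/2}. \tag{6}$$

Indeed, after whitening, [8] gives the factor $(\det \mathrm{II}_E/\det(\mathrm{II}_E+\mathrm{II}_{B_i}))^{1/2}$ for each ball. Here, $\mathrm{II}$ is the positive definite second fundamental form at the contact point, and this ratio is affine invariant. Pairwise intersections of the balls are at positive distance from $E$, so they contribute $o(\bar\Phi(\kappa))$.

## IV. WORST-CASE COLLISION PROBABILITY

### A. Counting the Obstacles that Use Their Risk

Conditionally on $\|z\|$, the position lies on the boundary of an ellipsoid. Our main estimate states that few obstacles can use a given fraction $\tau$ of their allocated risk on this boundary.

**Proposition 1.** *Let $A\succ0$ and $\rho\in(0,1)$. Consider $\Lambda$-round obstacles of ply at most $m$, whose nearest points to the origin are $d_iu_i$, with $\|u_i\|=1$ and $d_i\ge\rho\|Au_i\|$. Define*

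$$g_i=\nu\{z\in\mathbb S:Az\in\mathcal O_i\}/v(\rho).$$

*Then $g_i\le1$, and for every $\tau\in(0,1]$,*

$$\#\{i:g_i\ge\tau\}\le Cm\Lambda^n\tau^{-2}. \tag{7}$$

The proof is in Appendix A. Note that $C$ does not depend on the condition number of $A$.

### B. Upper Bound

Set $w_i=\min\{1,\sqrt{m/i}\}$ and $\kappa_{M+1}=\infty$, and define

$$\mathcal R=\min_{0\le J\le M}\Big\{\sum_{i=1}^Jw_i\delta_i+\Pr(\|z\|\ge\kappa_{J+1})\Big\}. \tag{8}$$

**Theorem 1 (Square-root law).** *Let $x$ follow (2). If $\Lambda$-round obstacles of ply at most $m$ satisfy (1), then*

$$\Pr(x\in\mathcal X_{\rm obs})\le C\Lambda^{n/2}\,\mathcal R. \tag{9}$$

*In particular, if $\delta_i\le\delta$ for all $i$, then $\Pr(x\in\mathcal X_{\rm obs})\le C\Lambda^{n/2}\sqrt{mM}\,\delta$.*

*Proof.* Take $\mu=0$ and write $W(N)=\sum_{i\le N}w_i$. Consider first $N$ obstacles which satisfy (1) with a common $\kappa$, and condition on $\|z\|=t$. If $t\le\kappa$, the collision probability is zero.

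If $t>\kappa$, apply Proposition 1 with $A=t\Sigma^{1/2}$ and $\rho=\kappa/t$. The $i$-th largest of the ratios $g_j$ is then at most $C\Lambda^{n/2}w_i$. Since $v(\kappa/t)=\Pr(z_1\ge\kappa\mid\|z\|=t)$, integrating over $t$ bounds the collision probability by

$$C\Lambda^{n/2}\,W(N)\Pr(z_1\ge\kappa). \tag{10}$$

Now fix $J$. By (3), the obstacles with $i>J$ together contribute at most $\Pr(\|z\|\ge\kappa_{J+1})$, and those with $\delta_i=0$ contribute nothing. Split the others into the groups

$$I_l=\{i\le J:2^{-l-1}<\delta_i\le2^{-l}\},\qquad l\ge0.$$

Apply (10) to each group, using its smallest $\kappa_i$. Let $N(t)=\#\{i\le J:\delta_i>t\}$. As $|I_l|\le N(t)$ for $t\in[2^{-l-2},2^{-l-1}]$,

$$\sum_l2^{-l}W(|I_l|)\le4\int_0^\infty W(N(t))\,dt=4\sum_{i\le J}w_i\delta_i.$$

This proves (9). The last claim follows by taking $J=M$, since $W(M)\le2\sqrt{mM}$. $\square$

**Remark 1.** For disjoint obstacles, Theorem 1 replaces the sum of the risks by a multiple of the Lorentz norm $\sum_i\delta_i/\sqrt i$, where the risks are sorted in decreasing order. This norm is a maximum of linear functions of the unsorted risks. The budget constraint therefore remains convex in the allocation.

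### C. Lower Bound

The quantity (8) has the correct order for every allocation, with no assumption that the risks are small.

**Theorem 2 (Tightness).** *Let $x\sim\mathcal N(0,I)$. For all $m,M\ge1$ and all $0<\kappa_1\le\dots\le\kappa_M$, there exist $M$ balls of ply at most $m$ that satisfy (1), and for which*

$$\Pr(x\in\mathcal X_{\rm obs})\ge c\,\mathcal R.$$

The proof, in Appendix B, places balls of decreasing angular size in random directions. Theorems 1 and 2 solve Problem 1 for Gaussian noise, up to factors depending on $n$ and $\Lambda$. For a uniform allocation and $m\le M$, the worst case is of order

$$\min\{\sqrt{mM}\,\delta,\ \Pr(\|z\|\ge\kappa)\}. \tag{11}$$

### D. Role of the Assumptions

The signed distance may be linearized at any point $y_i\notin\mathcal O_i$ instead of $\mu$. With $\mathbf n_i=\nabla d_i(y_i)$, this gives [1, Eq. (25)]

$$d_i(y_i)+\mathbf n_i^T(\mu-y_i)-\kappa\sqrt{\mathbf n_i^T\Sigma\,\mathbf n_i}\ge0. \tag{12}$$

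For a single obstacle, all choices of $y_i$ certify the same risk. They do not give the same joint guarantee.

**Proposition 2.** *Let $M\ge1$ and $\eta>0$. In each of the following cases, there are $\kappa>0$, a Gaussian $x$ and $M$ disjoint obstacles such that $\Pr(x\in\mathcal X_{\rm obs})\ge(1-\eta)M\bar\Phi(\kappa)$:*

1) *the obstacles are cubes satisfying (1) with $\kappa_i=\kappa$;*
2) *the obstacles are balls satisfying (12) for suitable points $y_i$.*

*Proof.* For 1), take small disjoint cubes outside the unit ball, each with a facet tangent to $\mathbb S$ at the center of that facet. Let $x\sim\mathcal N(0,\kappa^{-2}I)$. In the frame of each cube the coordinates of $x$ are independent, so the cube has probability $(1+o(1))\bar\Phi(\kappa)$ as $\kappa\to\infty$.

For 2), write $x=(x',x_n)$ and consider the paraboloid $P=\{\|x'\|^2+2x_n\le0\}$. Its outer tangent half-space at $(te_1,-t^2/2)$ is $H_t=\{tx_1+x_n\ge t^2/2\}$. The distance from the origin to $H_t$ tends to infinity with $t$.

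Choose the balls recursively. Given $B_1,\dots,B_{i-1}$, take $t_i$ so large that $H_{t_i}$ misses them. Let $B_i\subset H_{t_i}$ touch $P$, with a radius so large that its term in (6), computed for $\partial P$, exceeds $1-\eta$.

As $L\to\infty$, the boundaries of the ellipsoids $E_L=\{\|x'\|^2+2x_n+x_n^2/L\le0\}$ converge smoothly to $\partial P$ on compact sets. For large $L$, small translations make the balls touch $E_L$ externally. The balls remain disjoint, and their terms in (6) still exceed $1-\eta$.

Take $x$ as in Lemma 2 with $E=E_L$, and take $y_i$ on the outward normal of $B_i$ at its contact point. Then (12) holds with equality, and (6) gives the claim for large $\kappa$. $\square$

## V. SHARP CONSTANTS FOR ISOTROPIC NOISE

We have not optimized the constant in Theorem 1. For balls and isotropic noise, a different argument gives the best constants.

**Theorem 3.** *Let $x$ follow (2), with $\Sigma$ a multiple of the identity. Let $M>2m$ balls of ply at most $m$ satisfy (1) with a common $\kappa>0$, and set $\delta=\Pr(z_1\ge\kappa)$.*

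1) *If $n\ge3$, define $\theta\in(0,\pi/2)$ by $v(\cos\theta)=m/M$. Then*
$$\Pr(x\in\mathcal X_{\rm obs})\le M(\sin\theta)^{q}\,\delta. \tag{13}$$
*For $n=3$, the right-hand side equals $2\sqrt{m(M-m)}\,\delta$.*

2) *If $n=2$, then*
$$\Pr(x\in\mathcal X_{\rm obs})\le2\sqrt{mM}\,\delta. \tag{14}$$

*For Gaussian noise and sufficiently large $\kappa$, the bound (13) is attained up to a factor $1-o(1)$ when $M\to\infty$ and $m/M\to\xi\in(0,1/2)$. For $n=2$ and $n=3$, no constant smaller than $2$ makes (14) valid for all $m$, $M$ and $\kappa$.*

The proof is in Appendix C. It measures the part of a larger concentric sphere that the balls cover, a quantity studied for Apollonian packings in [11]. For $n\ge3$, the bound is approached by balls of equal radii. In the plane, it is approached by radii that follow a power law.

If $M\le2m$, Boole's inequality already implies (14). Hence (14) holds for all $m$ and $M$ in dimensions two and three.

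**Remark 2.** Isotropy is needed in (13). Take the ellipsoid with semi-axes $(a,1,1)$. Place balls of radius $1/2$ at the two ends of its first axis, and balls of radius $a^3$ at the two ends of its second. These balls are disjoint and satisfy (1) for the distribution of Lemma 2. As $a\to\infty$, the limit (6) tends to $4>2\sqrt3$.

## VI. RESULTS: THE CRITICAL NUMBER OF OBSTACLES

For Gaussian noise, the ellipsoidal confidence set corresponds to $\kappa=\chi_n(p)$. It gives a smaller margin than Boole's inequality exactly when $M>M^*$, where $M^*=(1-p)/\bar\Phi(\chi_n(p))$. For disjoint round obstacles, the two terms of (11) balance at $M=(M^*)^2$. The critical number is thus squared, up to a constant factor.

Table I gives explicit values for disjoint balls and isotropic noise. The rows for Boole's inequality are those of [1, Table I].

| $n$ | Allocation | $p=0.8$ | $0.9$ | $0.95$ | $0.975$ |
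|---|---|---|---|---|---|
| 2 | Boole | 6 | 7 | 7 | 8 |
| 2 | Theorem 3 | 8 | 10 | 13 | 15 |
| 3 | Boole | 13 | 17 | 20 | 23 |
| 3 | Theorem 3 | 43 | 66 | 95 | 127 |

TABLE I: *Smallest $M$ for which the ellipsoidal confidence set gives a smaller margin than uniform risk allocation.*

For instance, consider $30$ disjoint balls in $\mathbb R^3$, with isotropic noise and $p=0.9$. Boole's inequality requires $\kappa\approx2.71$, the confidence set $\kappa\approx2.50$, and Theorem 3 only $\kappa\approx2.35$. Using it in the planner of [1] only changes this scalar.

Little room remains for disjoint balls. Twelve equal, almost touching balls in the directions of the vertices of an icosahedron give a ratio close to $6.31$ in (6), against the bound $2\sqrt{11}\approx6.63$. In the plane, a ring of $M$ equal discs gives a ratio close to $M\sqrt{\sin(\pi/M)}\sim\sqrt{\pi M}$, against $2\sqrt M$.

## VII. CONCLUSION

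We determined, up to constant factors, the Gaussian collision probability that signed distance constraints allow among round obstacles. The upper bound holds for all elliptical distributions. It replaces the number of obstacles by the geometric mean of that number and the ply. For balls and isotropic noise, we also obtained the best constants valid for all plies.

It remains open to find the best constant for general covariances, and the exact worst case for disjoint balls.

## APPENDIX

### A. Proof of Proposition 1

*Proof.* Rotate so that $A=\mathrm{diag}(a_1,\dots,a_n)$, with $a_1$ the largest entry, and set $\varepsilon=1-\rho$. For one obstacle $\mathcal O$, of scale $R$ and nearest point $du$, define

$$h=\|Au\|,\qquad\omega=Au/h,\qquad Z=\{z\in\mathbb S:Az\in\mathcal O\}.$$

For $z\in Z$, we have $(1-\varepsilon)h\le d\le u^TAz=h\,\omega^Tz\le h$. Thus $\omega^Tz\ge\rho$, which proves $g\le1$. Together with $\mathcal O\subset B(du+Ru,R)$, these inequalities give

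$$\|z-\omega\|\le\sqrt{2\varepsilon},\qquad\|Az-du\|^2\le2R\,u^T(Az-du)\le2\varepsilon Rh. \tag{15}$$

The ply bound gives $\sum_ig_i\le m/v(\rho)$, which implies (7) if $\varepsilon$ is bounded below. We may therefore assume $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small and depending only on $n$. From now on, we consider only obstacles with $g\ge\tau$. For these, $Z\ne\emptyset$ and $d\le h\le a_1$.

*Step 1: Obstacles with $R>h$.* We claim that $R\ge c\tau a_1$. This is clear if $R\ge a_1/8$.

Otherwise, $\|Az\|\le d+2R\le3a_1/8$ on $Z$. Hence $|z_1|\le3/8$ on $Z$, and $|\omega_1|\le1/2$ by (15). Some $k\ne1$ then has $|\omega_k|\ge\sqrt{3/(4n)}$, so $|z_k|\ge1/(2n)$ on $Z$.

By (15), on $Z$ the coordinate $z_1$ stays in an interval of length $C\sqrt\varepsilon R/a_1$. Every other coordinate stays in an interval of length $C\sqrt\varepsilon$. Now (5) and $v(\rho)\ge c\varepsilon^q$ give $g\le CR/a_1$, which proves the claim.

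Consequently, $\min\{R,a_1\}$ lies in one of at most $C(1+\log(1/\tau))$ dyadic intervals $(t/2,t]$. The obstacles associated with one interval meet $B(0,t)$ and have scale at least $t/2$. By Lemma 1, there are at most $Cm\Lambda^n$ of them. The obstacles with $R>h$ therefore number at most $Cm\Lambda^n\tau^{-2}$.

*Step 2: Locating the obstacles with $R\le h$.* Assign to each such obstacle an index $k$ for which the $k$-th coordinate of $u$ has absolute value at least $n^{-1/2}$. It suffices to bound the number $N$ of obstacles with a given index $k$. Rescale space so that $a_k=1$. Then $h\ge n^{-1/2}$, and (15) gives, on $Z$,

$$1\ge|z_k|\ge\Big(\frac{1-\varepsilon}{\sqrt n}-\sqrt{2\varepsilon}\Big)h\ge\frac h{2\sqrt n}\ge\frac1{2n}.$$

In particular, $h\le2\sqrt n$. Since $|\omega_j|\le a_j/h\le\sqrt n\,a_j$, all the sets $Z$ lie in

$$Y=\Big\{z\in\mathbb S:\ |z_k|\ge\tfrac1{2n},\ \ |z_j|\le\sqrt n\,(a_j+\sqrt\varepsilon)\ \text{ for } j\ne k\Big\}.$$

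Define the nondecreasing function $G(t)=\prod_{j\ne k}\min\{1,\sqrt t/a_j\}$. By (15), on $Z$ the coordinate $z_j$ stays in an interval of length $C\sqrt\varepsilon\min\{1,\sqrt R/a_j\}$. Applying (5) to $Z$ and to $Y$ yields

$$g\le CG(R),\qquad\nu(Y)/v(\rho)\le C/G(\varepsilon). \tag{16}$$

*Step 3: Counting them.* Let $r$ be the smallest scale among the $N$ obstacles. By (16), $G(r)\ge c\tau$.

If $r\le\varepsilon$, the ply bound and (16) give

$$N\tau\le m\,\nu(Y)/v(\rho)\le Cm/G(r)\le Cm/\tau,$$

as required.

Suppose that $r>\varepsilon$. For $j\ne k$, points $x\in AY$ satisfy $|x_j|\le b_j$, where $b_j=\sqrt n\,a_j(a_j+\sqrt r)$. Divide $[-b_j,b_j]$ into at most $1+2b_j/r\le C\max\{1,a_j^2/r\}$ intervals of length at most $r$. Their products form at most $CG(r)^{-2}$ cells.

On each interval, $x_j^2/a_j^2$ varies by at most $Cr$. Indeed, if $a_j\ge\sqrt r$, its derivative is bounded by $4\sqrt n$. Otherwise, its value is bounded by $4nr$.

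On $AY$, we have $x_k^2=1-\sum_{j\ne k}x_j^2/a_j^2$ and $|x_k|\ge1/(2n)$. Hence $|x_k|$ varies by at most $Cr$ over each cell. Separating the two signs of $x_k$, we cover $AY$ by at most $CG(r)^{-2}$ sets of diameter at most $Cr$.

Each of the $N$ obstacles meets one of these sets and has scale at least $r$. Lemma 1 gives $N\le Cm\Lambda^nG(r)^{-2}\le Cm\Lambda^n\tau^{-2}$. $\square$

### B. Proof of Theorem 2

*Proof.* It suffices to place a subset of the balls, as the others can be put far away, disjoint from all the rest. If $\kappa_1<1$, one large ball at distance $\kappa_1$ has probability at least $\bar\Phi(1)/2$, while $\mathcal R\le1$. We thus assume $\kappa_1\ge1$.

We use three standard facts. The function $e^{\kappa^2/2}\bar\Phi(\kappa)$ is decreasing. For $\kappa\ge1$, it lies between $c/\kappa$ and $C/\kappa$. Finally, $\Pr(\|z\|\ge\kappa)\le C\kappa^{2q}\bar\Phi(\kappa)$ for $\kappa\ge1$.

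*Step 1: Selecting the indices.* Let $J\in\{1,\dots,M\}$ be the largest index such that

$$iw_i\le\kappa_i^{2q}\quad\text{for all }i\le J, \tag{17}$$

and set $S=\sum_{i\le J}w_i\delta_i$. If $J<M$, then, since $w_i\delta_i$ is nonincreasing,

$$\Pr(\|z\|\ge\kappa_{J+1})\le C(J+1)w_{J+1}\delta_{J+1}\le CS.$$

In all cases, $\mathcal R\le CS$.

Call $i\le J$ *regular* if $\delta_j\le8(i/j)^2\delta_i$ for all $j<i$. Since $j^2\delta_j\le2\sum_{l\le j}l\delta_l$, every other index satisfies $\delta_i\le(4i^2)^{-1}\sum_{l\le i}l\delta_l$. These indices contribute to $S$ at most

$$\frac14\sum_{l\le J}l\delta_l\sum_{i\ge l}\frac{w_i}{i^2}\le\frac14\sum_{l\le J}l\delta_l\,\frac{2w_l}l=\frac S2.$$

So the regular indices contribute at least $S/2$. For regular $i$ and $j<i$, the first standard fact gives

$$\kappa_i^2-\kappa_j^2\le L_{ij}:=2\log(8i^2/j^2). \tag{18}$$

Note that $L_{ij}>2$.

*Step 2: Placing the balls.* Fix $\eta\in(0,1)$. For $i\le J$, set $s_i=w_i^{1/q}$ and $R_i=\eta\kappa_is_i$. As $iw_i^2\ge1$, (17) implies $s_i\ge\kappa_i^{-2}$, so $R_i\ge\eta/\kappa_i$.

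Draw directions $u_i\in\mathbb S$ and colors in $\{1,\dots,m\}$, all uniformly and independently. Define

$$B_i=B((\kappa_i+R_i)u_i,R_i),\qquad K_i=\{y\in B_i:u_i^Ty\le\kappa_i+\eta/\kappa_i\}.$$

The ball $B_i$ satisfies (1) with equality. On the cap $K_i$, we have $\|y-\kappa_iu_i\|^2\le2\eta^2s_i$, and hence $\|y\|^2\le\kappa_i^2+4$. The cap contains a cone of height $\eta/\kappa_i$ and base radius $\eta\sqrt{s_i}$. Therefore, for any $u_i$,

$$\Pr(x\in K_i)\ge c\,\eta^nw_i\,e^{-\kappa_i^2/2}/\kappa_i\ge c\,\eta^nw_i\delta_i. \tag{19}$$

*Step 3: Removing conflicts.* A regular $i$ *conflicts* with $j<i$ if $B_i$ and $B_j$ have the same color and intersect, or if $K_i$ and $K_j$ intersect. We bound both events using $\Pr(\|u_i-u_j\|\le t)\le Ct^{2q}$. Write $L=L_{ij}$ and $\Delta=\kappa_i-\kappa_j$, so that $0\le\Delta\le L/\kappa_i$ by (18).

If the balls intersect, comparing the distance of their centers with $R_i+R_j$ gives

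$$(\kappa_i+R_i)(\kappa_j+R_j)\|u_i-u_j\|^2\le(2R_i+\Delta)(2R_j-\Delta).$$

Hence $\|u_i-u_j\|^2\le2\eta s_j(2\eta s_i+L\kappa_i^{-2})\le4\eta Ls_is_j$. The first kind of conflict thus has probability at most

$$C(\eta L)^qw_iw_j/m\le C(\eta L)^q/\sqrt{ij}.$$

If the caps share a point $y$, comparing $u_i$ and $u_j$ with $y/\|y\|$ gives $\|u_i-u_j\|\le6\eta\sqrt{s_j}/\kappa_j$. By (18), $\kappa_i^2\le2L\kappa_j^2$. Using (17) and $w_j/w_i\le\sqrt{i/j}$, the second kind of conflict has probability at most

$$C\eta^{2q}w_j\kappa_j^{-2q}\le C(\eta L)^q\frac{w_j}{iw_i}\le\frac{C(\eta L)^q}{\sqrt{ij}}.$$

Summing over $j<i$, the probability that $i$ has a conflict is at most

$$C\eta^q\int_0^1\big(2\log(8/t^2)\big)^qt^{-1/2}\,dt.$$

The integral is finite, so this is at most $1/2$ for some $\eta$ depending only on $n$.

Keep the regular indices that have no conflict. Kept balls of the same color are disjoint, so the ply is at most $m$. The kept caps are disjoint, and by (19) their expected total Gaussian measure is at least $cS$. Some realization therefore has collision probability at least $c\mathcal R$. $\square$

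### C. Proof of Theorem 3

*Proof.* Condition on $\|z\|=t$. As before, only $t>\kappa$ matters. After translating and rescaling, $x$ is uniform on $\mathbb S$, all balls are at distance at least $\rho\in(0,1)$ from the origin, and $\delta$ is replaced by $v(\rho)$.

*Step 1: Reduction to tangent balls.* Consider a ball whose nearest and farthest points from the origin are $du$ and $eu$. If its trace on $\mathbb S$ has measure zero, replace it by the point $\rho u$. Otherwise, $d<1<e$, and the ball is

$$\{y:\|y\|^2-1\le(d+e)(u^Ty-\beta)\},\qquad\beta=\frac{1+de}{d+e}\in(d,1).$$

Here $d+e=(1-d^2)/(\beta-d)$. For fixed $\beta$, this expression is increasing in $d\in[0,\beta)$.

Replace $d+e$ by $(1-\rho^2)/(\beta-\rho)$. The new ball has nearest point $\rho u$ and the same trace on $\mathbb S$. In the region $\|y\|\ge1$, it is contained in the old ball. The ply therefore remains at most $m$ in this region.

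Let $e$ now denote the farthest distance of the new ball, and set $s=(e-\rho)/(e+\rho)\in[0,1)$. Points have $s=0$. The trace of the ball on the sphere of radius $r$ is the cap $u^Ty/r\ge\gamma_s(r)$, where

$$\gamma_s(r)=\frac{r^2+\rho e}{r(\rho+e)}=\frac12\Big[(1-s)\frac r\rho+(1+s)\frac\rho r\Big].$$

The ply bound gives

$$\sum_{i=1}^Mv(\gamma_{s_i}(r))\le m\qquad\text{for all }r\ge1. \tag{20}$$

With $y=\rho/r\le1$, we have

$$\gamma_s(r)=\frac{y^2+1-s(1-y^2)}{2y}\ge\sqrt{1-s(1-y^2)}.$$

Scaling the integration variable in (4) by $\sqrt s$ then yields

$$v(\gamma_s(r))\le s^q\,v(\rho/r)\qquad\text{for }r\ge\rho. \tag{21}$$

*Step 2: The case $n\ge3$.* Set $s_0=\sin\theta$ and $r_0=\rho\sqrt{(1+s_0)/(1-s_0)}$. Then

$$\gamma_s(r_0)=\frac{1-ss_0}{\sqrt{1-s_0^2}},\qquad v(\gamma_{s_0}(r_0))=\frac mM.$$

If $r_0\le1$, (21) gives $Ms_0^qv(\rho)\ge m\ge1$, so (13) holds trivially.

Otherwise, define $F$ on $[0,1)$ by $F(s^q)=v(\gamma_s(r_0))$. This continuous function vanishes on an initial interval and is strictly increasing afterwards. By (4), its derivative on the second interval is a positive multiple of

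$$\Big(\frac{1-\gamma_s(r_0)^2}s\Big)^{q-1}=\Big(\frac{s_0\,[2-s_0(s+1/s)]}{1-s_0^2}\Big)^{q-1}.$$

Since $q\ge1$, this is nondecreasing in $s<1$. Thus $F$ is convex. By Jensen's inequality and (20),

$$F\Big(\frac1M\sum_is_i^q\Big)\le\frac mM=F(s_0^q).$$

Hence $\sum_is_i^q\le Ms_0^q$, and (21) with $r=1$ proves (13). For $n=3$, $v(\cos\theta)=(1-\cos\theta)/2$, so $M\sin\theta=2\sqrt{m(M-m)}$.

*Step 3: The case $n=2$.* Discard the balls that were replaced by points. For $\gamma\in[0,1]$, we have $v(\gamma)=\frac2\pi\arcsin\sqrt{(1-\gamma)/2}$. Moreover,

$$\frac{1-\gamma_s(r)}2=\frac{r-\rho}{2r}\cdot\frac{e-r}{e+\rho}.$$

For each ball, set $T=(e-1)/(e+\rho)\in(0,1)$. Convexity of $\arcsin$ gives

$$v(\gamma_s(1))\le\sqrt T\,v(\rho). \tag{22}$$

For $t\in(0,1)$, take $r=(1+t\rho)/(1-t)>1$. Then

$$\frac{r-\rho}{2r}\ge\frac t{1+t},\qquad\frac{e-r}{e+\rho}=\frac{T-t}{1-t}.$$

Therefore (20) implies

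$$\frac2\pi\sum_i\sqrt{t\,(T_i-t)_+}\le m. \tag{23}$$

This also holds trivially for $t\ge1$.

Fix $\lambda>0$, and integrate (23) against the measure $\lambda\,dt/(2t^{3/2}\sqrt{t-\lambda^2})$ on $(\lambda^2,\infty)$. Its total mass is $1/\lambda$. For $T>\lambda^2$,

$$\frac\lambda\pi\int_{\lambda^2}^T\frac{\sqrt{T-t}}{t\sqrt{t-\lambda^2}}\,dt=\frac\lambda\pi\int_{\lambda^2}^T\frac{(T/t-1)\,dt}{\sqrt{(t-\lambda^2)(T-t)}}=\sqrt T-\lambda.$$

We obtain $\sum_i(\sqrt{T_i}-\lambda)_+\le m/\lambda$, and so $\sum_i\sqrt{T_i}\le\lambda M+m/\lambda$. Taking $\lambda=\sqrt{m/M}$ and using (22) proves (14).

*Step 4: Sharpness.* Draw $M$ i.i.d. balls externally tangent to $\mathbb S$, with uniform directions and with parameters $s_i$ independent of the directions. Here $\rho=1$, and a ball of radius $R$ has $s=R/(1+R)$.

For $x\sim\mathcal N(0,\kappa^{-2}I)$, (1) holds with equality. By Lemma 2, $\Pr(x\in\mathcal X_{\rm obs})/\delta\to\sum_is_i^q$ as $\kappa\to\infty$.

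The sets $\{(a,R):\|y-a\|\le R\}$, indexed by $y\in\mathbb R^n$, form a Vapnik–Chervonenkis class. By the uniform law of large numbers [12], as $M\to\infty$ the ply divided by $M$ converges almost surely to

$$\sup_{r\ge1}\ \mathbb E\,v(\gamma_s(r)). \tag{24}$$

For $n\ge3$, take $s$ deterministic. Then (24) equals $v(\sqrt{1-s^2})$. Whenever this is less than $\xi$, the ply is eventually at most $m$. Letting $s$ increase to the limit of $\sin\theta$ shows that (13) is attained asymptotically. For $n=3$, letting $\xi\to0$ shows that the constant $2$ in (14) cannot be reduced.

For $n=2$, give $s$ the density $b^2/((1-b)s^2)$ on $[b^2,b]$, and let $b\to0$. Then $\mathbb E\sqrt s=(2+o(1))b$. Writing $r=(1+t)/(1-t)$ gives $(1-\gamma_s(r))/2=t(s-t)/(1-t^2)$, so only $0<t<b$ matters. Uniformly over these $t$,

$$\mathbb E\,v(\gamma_s(r))\le(1+o(1))\,\frac{2b^2}\pi\int_t^\infty\frac{\sqrt{t(s-t)}}{s^2}\,ds=(1+o(1))\,b^2.$$

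For $M$ large, we can thus take $m=(1+o(1))b^2M$, while $\sum_i\sqrt{s_i}=(2+o(1))\sqrt{mM}$. $\square$
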